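# Deciding Equivalence and Identifiability of Cyclic Causal Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies linear structural equation models with independent errors and no latent variables. The graph may be any directed graph, and two-cycles are allowed.

I give a randomized polynomial time algorithm that decides whether two such graphs entail the same polynomial equations on the covariance matrix. This relation, algebraic equivalence, is strictly finer than d-separation equivalence. It does not compare inequality constraints. The algorithm works with the residual matrices that a model can leave, and rests on projective duality. In contrast, it is NP-hard to decide whether the equations entailed by one graph are *included* among those entailed by another.

I then give a necessary and sufficient condition for the covariance matrix to determine the parameters of a given graph at almost all parameter values, with no stability restriction imposed. This condition can also be checked in randomized polynomial time. Either the parameters are rational functions of the covariance matrix, or almost every model on the graph shares its covariance matrix with a second one. Finally, I give a sufficient condition for a structural equation to be determined when the graph is unknown, among models of no greater dimension.

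## §1 Linear Feedback Models and their Covariance Matrices

### §1.1 Linear Structural Equation Models

Let $G$ be a directed graph on $V=\{1,\dots,n\}$ without self-loops. A *linear structural equation model (SEM) on $G$* is a system

$$X_v=\sum_{u\to v}B_{vu}X_u+\varepsilon_v\qquad(v\in V),$$

where $I-B$ is invertible and the errors are independent, with variances $d_v>0$. Write $\Sigma$ for the covariance matrix of $X$, and $K=\Sigma^{-1}$. With centered Gaussian errors, $\Sigma$ determines the distribution.

### §1.2 Families and Parameter Vectors

**Definition: Family, Parameter Vector**

The *family* $F_v$ consists of $v$ and its parents. For $F\subseteq V$, let $\mathbb C^F$ be the space of vectors in $\mathbb C^n$ that vanish outside $F$. A *parameter vector* for $G$ is a tuple $q=(q_v)_{v\in V}$ with $q_v\in\mathbb C^{F_v}$. It has at most $n^2$ free coordinates.

The equation for $X_v$ is recorded by $q_v=d_v^{-1/2}\big(e_v-\sum_uB_{vu}e_u\big)$. In this way SEMs on $G$ correspond one-to-one with the real parameter vectors for which the $q_v$ are linearly independent and each $q_v(v)$ is positive. Moreover,

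$$K=\varphi_G(q):=\sum_{v}q_vq_v^{T}.$$

The derivative of $\varphi_G$ at $q$ is the linear map

$$J_G(q)\,w=\sum_v\big(q_vw_v^T+w_vq_v^T\big).$$

**Definition: Generic**

A parameter vector, or the SEM it describes, is *generic* if its free coordinates are algebraically independent over $\mathbb Q$.

The non-generic SEMs have Lebesgue measure zero. If $q$ is generic, the $q_v$ form a basis, since their determinant is a nonzero polynomial.

### §1.3 Entailed Constraints

**Definition: Constraint, Algebraic Equivalence**

A *constraint entailed by $G$* is a polynomial in the entries of $\Sigma$ that vanishes for every SEM on $G$. Two graphs on $V$ are *algebraically equivalent* if they entail the same constraints (van Ommen and Mooij 2017).

Let $\mathcal X_G$ be the Zariski closure of the image of $\varphi_G$. Its dimension is called the *dimension of $G$*. The SEMs form a nonempty open set of real parameter vectors, and matrix inversion is birational. Hence $G$ entails every constraint entailed by $H$ if and only if $\mathcal X_G\subseteq\mathcal X_H$. Algebraic equivalence means that $\mathcal X_G=\mathcal X_H$.

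Vanishing partial correlations are one kind of constraint, and they have a graphical description.

**Theorem (Spirtes 1995):** A directed graph, cyclic or not, entails $\rho_{uv.S}=0$ if and only if $S$ d-separates $u$ and $v$.

Algebraically equivalent graphs therefore have the same d-separation relations.

## §2 Equivalence and Identification

### §2.1 The Equivalence Problem

Richardson (1996) gave a discovery algorithm for cyclic graphs and a polynomial time test of d-separation equivalence. Claassen and Mooij (2023) simplified the test. Richardson left open how d-separation equivalence relates to *linear statistical equivalence*, under which two graphs describe the same distributions.

The two are now known to differ, because feedback creates constraints other than conditional independences (Lacerda et al. 2008; Ghassami et al. 2020). An example appears in §3.3. This leaves the problem of comparing two graphs with respect to *all* their constraints.

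The closest earlier results are the following.

- Ghassami et al. (2020) describe Gaussian equivalence through sequences of rotations and graph transformations. This does not supply a polynomial time test.
- Améndola et al. (2020) give a dimension formula and a sufficient condition for equivalence, for graphs with at most one edge between any two vertices.
- Van Ommen (2024) gives efficient randomized tests of algebraic equivalence for bow-free acyclic graphs. These use the fact that the parameters of such graphs can be computed from $\Sigma$, which fails with feedback.
- Dai et al. (2026) characterize equivalence for non-Gaussian models with cycles and latent variables. In that setting more than $\Sigma$ is available.

Theorem 1 below decides algebraic equivalence for all directed graphs.

Algebraic equivalence is necessary for linear statistical equivalence, but it ignores inequalities. For example, the directed 3-cycle entails no constraint, since $J_G$ is onto at $q_v=e_v$. It is therefore algebraically equivalent to a complete acyclic graph. But its matrices $K$ remain positive semidefinite when their off-diagonal entries are negated, so it cannot produce the $K$ with unit diagonal and all other entries $0.9$. I make no claim to decide such inequalities.

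### §2.2 The Identification Problem

Suppose now that $G$ is known. Does $\Sigma$ determine a generic SEM on $G$? The rank of $J_G$ settles this locally. The difficulty is to exclude a second, distant solution.

Drton, Foygel and Sullivant (2011) show that a cyclic graph is never identified at every parameter value. For generic values, the half-trek criterion of Foygel, Draisma and Drton (2012) is sufficient but not necessary. The same question arises for structural vector autoregressions with zero restrictions on the contemporaneous coefficients. There Rubio-Ramírez, Waggoner and Zha (2010) give a sufficient rank condition and treat the exactly identified case. Dörfler et al. (2024) give a polynomial *space* procedure for generic identifiability, allowing cycles and correlated errors.

Theorem 2 below gives a complete randomized polynomial time test when the errors are independent.

### §2.3 Residual Matrices

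Write $\Omega[F]$ for the principal submatrix of $\Omega$ on $F$, acting on $\mathbb C^F$.

**Definition: Residual**

Let $W\subseteq V$. A symmetric $n\times n$ matrix $\Omega$ is a *residual for $W$ at $q$* if

$$\Omega[F_v]\,q_v=0\quad\text{for all }v\in W.\tag{1}$$

If $W$ is not mentioned, it is $V$.

To explain the name, let $S$ be a sample covariance matrix. An SEM is a stationary point of the Gaussian log-likelihood $\log\det K-\operatorname{tr}(SK)$ exactly when $S-\Sigma$ satisfies (1). Geometrically, the residuals are the matrices orthogonal to the image of $J_G(q)$ under the trace pairing.

Equation (1) is linear in $\Omega$ when $q$ is given, and linear in $q$ when $\Omega$ is given. So we can pass from a parameter vector of one graph to a residual, and from that residual to a parameter vector of another graph, without solving any nonlinear equation.

**Definition: Shared Kernel**

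For $v\in W$, the *shared kernel* at $q$ is

$$L_v(W)=\{u\in\mathbb C^{F_v}:\ \Omega[F_v]u=0\text{ for every residual }\Omega\text{ for }W\text{ at }q\}.$$

It always contains $q_v$.

Residuals are analogous to the stress matrices of rigidity theory (Connelly 2005). Shared kernels, the linear space in Lemma 5 and the parity argument in Lemma 6 are adapted from the work of Gortler, Healy and Thurston (2010) on global rigidity. Related uses of tangent spaces to prove uniqueness of decompositions are due to Chiantini and Ciliberto (2002) and Chiantini and Ottaviani (2012).

## §3 Algorithms for Cyclic Graphs (Without Latents)

### §3.1 The Algorithms

Fix an error tolerance $\delta\in(0,1)$, and let $N$ be the least power of two with $N\ge24n^6/\delta$. A *random vector* has independent coordinates, uniform on $\{1,\dots,N\}$. A *random element* of a rational subspace is the orthogonal projection of a random vector onto it. The coordinates of a residual are its entries on and above the diagonal. All arithmetic is exact.

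**Equivalence Algorithm**

**Input:** Directed graphs $G$ and $H$ on $V$, with families $F_v$ and $F'_v$.

**Output:** "Equivalent" or "Not equivalent".

**¶A** Choose a random parameter vector $q$ for $G$.

**¶B** Choose a random element $\Omega$ of the space of residuals at $q$.

**¶C** For each $v$, choose a random element $y_v$ of the kernel of $\Omega[F'_v]$.

**¶D** Choose a random parameter vector $z$ for $H$. The pass *succeeds* if $\operatorname{rank}J_H(y)=\operatorname{rank}J_H(z)$.

**¶E** Repeat ¶A–¶D with $G$ and $H$ interchanged. Output "Equivalent" if and only if both passes succeed.

**Peeling Algorithm**

**Input:** A directed graph $G$ on $V$.

**Output:** A set $W\subseteq V$.

**¶a** Choose a random parameter vector $q$, and set $W=V$.

**¶b** Compute $L_v(W)$ for all $v\in W$. Then delete from $W$ every $v$ with $\dim L_v(W)=1$.

**¶c** Repeat ¶b until nothing is deleted, and output $W$.

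**Definition: Core, Isolated Equation**

The *core* of $G$ is the set produced by ¶b–¶c, starting from $V$, when $q$ is generic. The equation of $v$ is *isolated* if, at generic $q$, the space $L_v(V)$ is a line and every other $L_w(V)$ lies in the span of $\{q_u:u\ne v\}$.

These notions are defined by ranks of matrices over the field $\mathbb Q(q)$, so they do not depend on which generic $q$ is used.

### §3.2 Soundness and Completeness

**Theorem 1 (Equivalence)**

For any two directed graphs on $V$, the Equivalence Algorithm correctly decides algebraic equivalence with probability at least $1-\delta$. It runs in time polynomial in $n$ and $\log(1/\delta)$.

**Theorem 2 (Identification)**

Let $G$ be any directed graph.

(i) If the core is empty, every generic SEM on $G$ is the only SEM on $G$ with its covariance matrix. Its coefficients and error variances are given by rational functions of $\Sigma$.

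(ii) If the core is not empty, every generic SEM on $G$ has the same covariance matrix as a different SEM on $G$.

(iii) The core and the isolated equations can be computed, with probability at least $1-\delta$, in time polynomial in $n$ and $\log(1/\delta)$.

In particular, uniqueness cannot hold on one set of positive measure and fail on another. The second SEM in (ii) is real, but I do not claim that its equilibrium is dynamically stable.

The next result concerns discovery, where the graph is unknown.

**Theorem 3 (Unknown Graph)**

Let $q$ be a generic SEM on $G$. Suppose that an SEM $y$ on a graph $H$ has the same covariance matrix, and that the dimension of $H$ is at most that of $G$. Then:

(i) $H$ is algebraically equivalent to $G$.

(ii) If the equation of $v$ is isolated, then $y_k=\pm q_v$ for some $k$.

Furthermore, if every equation of $G$ is isolated, then the graphs algebraically equivalent to $G$ are exactly those with the same list of families, up to order.

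Thus an isolated equation occurs, with the same coefficients, in every explanation of the data of least dimension. Only the choice of its left-hand variable is left open. I claim only that isolation is sufficient for this.

The proofs are in §5.

### §3.3 Trace of the Algorithms

Let $G$ have the edges $1\to2$, $1\to3$, $2\to4$ and $3\rightleftarrows4$. This is a supply and demand system with dependent shifters. It has no d-separation relations, by Lemma 1 of Richardson (1996). For legibility I use small numbers in place of random ones.

**¶A** Take $q_1=(1,0,0,0)$, $q_2=(1,1,0,0)$, $q_3=(1,0,1,1)$ and $q_4=(0,1,1,2)$.

**¶B** The solutions of (1) are the multiples of

$$\Omega=\begin{pmatrix}0&0&-1&1\\0&0&2&-1\\-1&2&4&-3\\1&-1&-3&2\end{pmatrix}.$$

So $J_G(q)$ has rank 9, and $G$ entails a constraint on the ten entries of $\Sigma$.

**¶C–¶D** Let $H$ have the edges $3\to4$, $3\to1$, $4\to2$ and $1\rightleftarrows2$. It too has dimension 9 and no d-separation relations. The matrices $\Omega[\{3\}]$ and $\Omega[\{3,4\}]$ are invertible, so $y_3=y_4=0$. Thus $J_H(y)$ has rank at most 6, and the pass fails.

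If instead $H$ has the edges $2\to1$, $2\to3$, $1\to4$ and $3\rightleftarrows4$, the kernels contain $y=(q_2,e_2,q_4,q_3)$. The rank there is 9, and the pass succeeds.

**¶b–¶c** The shared kernels of $G$ have dimensions $1,2,1,1$. The first round leaves $W=\{2\}$, and the second round empties $W$. The equations of 3 and 4 are isolated. So both equations of the feedback loop are determined in the sense of Theorem 3, although no conditional independence holds.

Three further examples are useful.

- Step ¶E is needed. The pass from $1\to2\to3$ to $1\to2\leftarrow3$ succeeds, with $y_v$ proportional to $e_v$. The reverse pass fails.
- For a directed cycle of length at least three, generic residuals vanish on every family. The core is all of $V$, and the model is not identified.
- Let $V=\mathbb Z_7$, and give $v$ the parents $v+1$ and $v+3$. Each pair of vertices lies in exactly one family. So if $F_v=\{u,w,x\}$, then $K_{uw}=q_v(u)q_v(w)$ and $q_v(u)^2=K_{uw}K_{ux}/K_{wx}$. The model is identified, and its core is empty. The half-trek criterion does not apply, because the graph is strongly connected.

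### §3.4 Complexity

The Equivalence Algorithm computes a constant number of ranks and kernel projections of matrices with $O(n^2)$ rows and columns. This takes $O(n^6)$ arithmetic operations. The Peeling Algorithm has at most $n$ rounds of the same cost. All numbers have length polynomial in $n$ and $\log N$. No sparsity assumption is needed.

### §3.5 Selection, Confounding and Experiments

The proof of Theorem 1 shows more. For any two homogeneous quadratic maps with integer coefficients and the same target space, equality of the closures of their images can be decided in randomized polynomial time. This covers the following models as well.

(a) *Gaussian SEMs conditioned on some of their variables.* The conditional precision matrix is a principal submatrix of $\varphi_G(q)$.

(b) *SEMs with $r$ latent exogenous variables, each a parent of every measured variable.* Here $\Sigma-\varphi_G(q)^{-1}$ is an arbitrary positive semidefinite matrix of rank at most $r$. Equivalently, $K=\varphi_G(q)-\Lambda\Lambda^T$, where $\Lambda$ is any real $n\times r$ matrix that leaves $K$ positive definite.

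(c) *Several populations that share specified equations, including their error variances.* The tuple of precision matrices is quadratic in the distinct equation vectors.

The argument does not cover arbitrary latent variables.

## §4 Inclusion and Graphical Criteria

One might try to decide equivalence by testing two inclusions. The next theorem shows the obstacle.

**Theorem 4 (Inclusion)**

It is NP-hard to decide whether a directed graph $G$ entails every constraint entailed by a directed graph $H$. This holds even when $G$ consists of disjoint single edges and vertices with no edges.

One might also hope for a purely graphical criterion, like Richardson's for d-separation. Call a set $E$ of positions in a rectangular matrix *$r$-free* if the entries in $E$ of matrices of rank at most $r$ satisfy no nonzero polynomial.

**Theorem 5 (Matrix Completion)**

From the dimensions of the matrix, $E$ and $r$, one can construct in polynomial time a directed graph that entails no nonzero constraint if and only if $E$ is $r$-free.

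The $r$-free sets are the independent sets of the matrix completion matroid (Király, Theran and Tomioka 2015). I know of no deterministic polynomial time test for them when $r$ is general. A deterministic polynomial time criterion for algebraic equivalence would provide one, even if it applied only when one graph is complete.

## §5 Proofs

Closures and density refer to the Zariski topology. For images of complex polynomial maps, the Zariski and Euclidean closures agree. I use four standard facts.

**(F1) Chevalley's theorem and generic smoothness** (Hartshorne 1977, Ex. II.3.19 and §III.10). The image of an irreducible variety under a morphism contains a nonempty open subset of its closure. Let $\varphi$ be a polynomial map on $\mathbb C^p$ with rational coefficients. The closure $\mathcal X$ of its image is irreducible and defined over $\mathbb Q$, and its dimension is the largest rank of the derivative $J$. Outside a proper closed subset defined over $\mathbb Q$, each $K\in\mathcal X$ has three properties:

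- $K$ is a smooth point of $\mathcal X$;
- $K$ lies in the image of $\varphi$;
- $\operatorname{im}J(x)=T_K\mathcal X$ for every $x$ with $\varphi(x)=K$.

Call the points outside this subset *good for $\varphi$*. If $x$ is generic, a polynomial over $\mathbb Q$ that vanishes at $\varphi(x)$ vanishes on all of $\mathcal X$. In particular, $\varphi(x)$ is good.

**(F2) Biduality** (Gelfand, Kapranov and Zelevinsky 1994, Ch. 1). For an irreducible closed cone $\mathcal X\subseteq\mathbb C^m$, let $\mathcal X^*$ be the closure of the set of vectors that annihilate $T_K\mathcal X$ for some smooth point $K$. Then $(\mathcal X^*)^*=\mathcal X$. This includes the dual pair $\{0\}$ and $\mathbb C^m$.

**(F3) Schwartz–Zippel** (Schwartz 1980). A nonzero polynomial of degree $D$ vanishes at a random vector with probability at most $D/N$.

**(F4) Degree modulo two.** Consider a proper smooth map between manifolds of equal dimension, without boundary, whose target is connected. All its regular values have the same number of preimages modulo two. Also, removing a closed semialgebraic set of dimension at most $\ell-2$ does not disconnect $\mathbb R^\ell$.

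### §5.1 Proof of Theorem 1

Let $\varphi$ and $\psi$ be homogeneous quadratic maps into $\mathbb C^m$ with integer coefficients, each in at most $p$ variables. Let $\mathcal X_\varphi$ and $\mathcal X_\psi$ be the closures of their images. Let $A_\psi(\omega)$ be the Hessian of the quadratic form $\omega\cdot\psi$. It is linear in $\omega$, and

$$J_\psi(y)^T\omega=A_\psi(\omega)\,y.\tag{2}$$

Call $x$ *regular* for $\varphi$ if $J_\varphi(x)$ has the largest possible rank.

For graphs, take the coordinates of $K$ to be $K_{uu}$ and $2K_{uw}$ for $u<w$. Then the dot product is $\operatorname{tr}(\Omega K)$, and $J_G(q)^T\omega=0$ is equation (1). For $\psi=\varphi_H$, the Hessian is block diagonal with blocks $2\Omega[F'_v]$. So a pass of the algorithm chooses a random $x$, a random element $\omega$ of $\ker J_\varphi(x)^T$, and a random element $y$ of $\ker A_\psi(\omega)$.

**Lemma 1**

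Let $S_\varphi$ be the set of $\omega$ such that $J_\varphi(x)^T\omega=0$ for some regular $x$. Then $S_\varphi\subseteq\mathcal X_\varphi^*$, and $S_\varphi$ contains a nonempty open subset of $\mathcal X_\varphi^*$. The vectors $\omega$ that arise from real pairs $(x,\omega)$ are dense in $\mathcal X_\varphi^*$.

**Proof:** The pairs $(x,\omega)$ in question form a vector bundle $\mathcal E$ over the set of regular points, so $\mathcal E$ is irreducible.

The pairs for which $\varphi(x)$ is good form a nonempty open subset of $\mathcal E$. By (F1), its projection consists of all vectors that annihilate the tangent space at some good point. These are dense in $\mathcal X_\varphi^*$, because the conormal bundle over the smooth points is irreducible. Hence the closure of $S_\varphi$ is $\mathcal X_\varphi^*$. Chevalley's theorem provides the open subset.

Finally, fix a minor of $J_\varphi$ of largest size that is not identically zero. Where it does not vanish, Cramer's rule identifies $\mathcal E$, over $\mathbb Q$, with an open subset of an affine space. So the real points are dense in $\mathcal E$. ∴

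**Lemma 2**

For each $r$ and each matrix size, there is a matrix $P_r(M)$ whose entries are integer polynomials of degree at most $2r$ in the entries of $M$, with the following property. If $M$ is real and has rank $r$, then $P_r(M)$ is a positive multiple of the orthogonal projection onto $\ker M$.

**Proof:** Let $c_i$ be the sum of the principal $i\times i$ minors of $M^TM$, with $c_0=1$. Put

$$P_r(M)=\sum_{i=0}^r(-1)^ic_{r-i}(M^TM)^i.$$

If the nonzero eigenvalues of $M^TM$ are $\lambda_1,\dots,\lambda_r>0$, this equals $\prod_j(\lambda_jI-M^TM)$. It acts as $\prod_j\lambda_j$ on $\ker M$, and as zero on the orthogonal complement. ∴

Now define four integers and two polynomial maps, in this order:

- $a$ is the largest rank of $J_\varphi(x)$, and $\hat\omega(x,s)=P_a(J_\varphi(x)^T)\,s$;
- $b$ is the largest rank of $A_\psi(\hat\omega(x,s))$, and $\hat y(x,s,t)=P_b(A_\psi(\hat\omega(x,s)))\,t$;
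- $c$ is the largest rank of $J_\psi(\hat y(x,s,t))$;
- $d$ is the largest rank of $J_\psi(z)$.

Clearly $c\le d$.

**Lemma 3**

(i) If $c=d$, then $\mathcal X_\varphi^*\subseteq\mathcal X_\psi^*$.

(ii) If $\mathcal X_\varphi=\mathcal X_\psi$, then $c=d$.

**Proof:** For real regular $x$, the map $s\mapsto\hat\omega(x,s)$ takes $\mathbb R^m$ onto the real kernel of $J_\varphi(x)^T$. By Lemma 1, $\hat\omega$ therefore maps into $\mathcal X_\varphi^*$ and has dense image. It follows that $\hat\omega$ takes every dense set to a dense subset of $\mathcal X_\varphi^*$.

(i) On a dense set of real triples $(x,s,t)$, the ranks $a$, $b$ and $c$ are all attained. At such a triple, $\hat y$ is regular for $\psi$, because $c=d$. Also $J_\psi(\hat y)^T\hat\omega=0$, by Lemma 2 and (2). Thus $\hat\omega\in S_\psi\subseteq\mathcal X_\psi^*$. Taking closures gives the inclusion.

(ii) By Lemma 1, $S_\psi$ contains a nonempty open subset $O$ of $\mathcal X_\psi^*=\mathcal X_\varphi^*$. The conditions $\hat\omega(x,s)\in O$ and $\operatorname{rank}A_\psi(\hat\omega(x,s))=b$ each define a nonempty open set. Choose a real pair $(x,s)$ that satisfies both.

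By (2), the kernel of the real matrix $A_\psi(\hat\omega(x,s))$ contains a point that is regular for $\psi$. Real points are dense in this kernel, so it contains a real regular point $t$. Then $\hat y(x,s,t)$ is a positive multiple of $t$, and so $c=d$. ∴

**Proof of Theorem 1:** If $\mathcal X_\varphi=\mathcal X_\psi$, then $c=d$ in both passes, by Lemma 3(ii). Conversely, suppose that $c=d$ in both passes. Then $\mathcal X_\varphi^*=\mathcal X_\psi^*$ by Lemma 3(i), and $\mathcal X_\varphi=\mathcal X_\psi$ by (F2).

It remains to show that a pass computes $c$ and $d$ with high probability. Let $x,s,t,z$ be its random vectors. Suppose that the four matrices above attain the ranks $a,b,c,d$. By Lemma 2, the algorithm's $\omega$ and $y$ are then positive multiples of $\hat\omega$ and $\hat y$, and ¶D compares $c$ with $d$.

Each rank is attained unless one fixed nonzero minor vanishes. The four minors have degrees at most

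$$p,\qquad p(2p+1),\qquad p\big(2p(2p+1)+1\big),\qquad p.$$

These sum to at most $12p^3$. By (F3), the two passes together err with probability at most $24p^3/N$. For graphs $p\le n^2$, so this is at most $\delta$. The running time was given in §3.4. ∴

### §5.2 Proof of Theorem 2

Throughout, $q$ is generic and $W$ is nonempty. Write $\varphi_W(y)=\sum_{v\in W}y_vy_v^T$, where $y_v\in\mathbb C^{F_v}$, and let $J_W$ be the derivative of this map. Put

$$K_W=\varphi_W(q),\qquad T=\operatorname{im}J_W(q),\qquad L=\bigoplus_{v\in W}L_v(W).$$

The residuals for $W$ form the annihilator of $T$. Hence

$$y\in L\iff\operatorname{im}J_W(y)\subseteq T.\tag{3}$$

**Lemma 4**

If $\varphi_W(y)=K_W$ and $\dim L_v(W)=1$, then $y_v=\pm q_v$.

**Proof:** The point $K_W$ is good for $\varphi_W$, so $\operatorname{im}J_W(y)=T$. By (3), $y_v=\lambda q_v$ for some $\lambda$. Therefore

$$\sum_{w\in W\setminus\{v\}}y_wy_w^T=(1-\lambda^2)q_vq_v^T+\sum_{w\in W\setminus\{v\}}q_wq_w^T.$$

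The left side has rank less than $|W|$. The $q_w$ are linearly independent, so the right side has rank $|W|$ unless $\lambda^2=1$. ∴

**Lemma 5**

The set $\varphi_W(L)$ lies in the linear space $\Gamma=J_W(q)L$.

**Proof:** It suffices to show that $uu^T\in\Gamma$ for each $u\in L_v(W)$. Every residual satisfies $u^T\Omega u=0$, so $uu^T\in T$. Write $uu^T=J_W(q)h$. We show that $h\in L$.

Fix a residual $\Omega$ and a direction $w\in\bigoplus_{k\in W}\mathbb C^{F_k}$. The residual space and $L_v(W)$ have bases with entries in $\mathbb Q(q)$. Since $q$ is generic, their defining equations hold as identities of rational functions. So $\Omega$ and $u$ extend to analytic functions $\Omega(\tau)$ and $u(\tau)\in\mathbb C^{F_v}$ near $\tau=0$, such that $\Omega(\tau)$ is a residual at $q+\tau w$ and $\Omega(\tau)[F_v]u(\tau)=0$. Dots will denote derivatives at $\tau=0$.

First differentiate $u(\tau)^T\Omega(\tau)u(\tau)=0$. Since $\dot u\in\mathbb C^{F_v}$, we have $\dot u^T\Omega u=0$. This leaves

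$$\operatorname{tr}(\dot\Omega\,uu^T)=0.$$

Next differentiate $\operatorname{tr}\big(\Omega(\tau)\,J_W(q+\tau w)h\big)=0$, keeping $h$ fixed. This gives

$$\operatorname{tr}(\dot\Omega\,uu^T)+2\sum_{k\in W}w_k^T\Omega h_k=0.$$

Hence the sum vanishes for every $w$ and every residual $\Omega$. That is, $h\in L$. ∴

**Lemma 6**

Suppose that $q$ is real, that $J_W(q)$ is injective, and that $\dim L_v(W)\ge2$ for all $v\in W$. Then there is a real $y$ with $\varphi_W(y)=K_W$ and $y_v\ne\pm q_v$ for some $v\in W$.

**Proof:** First, every solution of $\varphi_W(y)=K_W$ is generic. Indeed, by injectivity, the entries of $K_W$ generate a field of transcendence degree $\sum_{v\in W}|F_v|$. That field lies in $\mathbb Q(y)$, which has exactly that many generators. In particular, at every solution each $y_v$ is nonzero and $J_W(y)$ is injective.

The spaces $L$ and $\Gamma$ are defined over $\mathbb R$. For the rest of this proof, use these letters for their real points. They have the same dimension $\ell$, because $J_W(q)$ is injective. By Lemma 5, $\varphi_W$ maps $L$ into $\Gamma$. This map is proper, since $\operatorname{tr}\varphi_W(y)=\|y\|^2$.

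Let $Y$ be the set of $y\in L$ for which some $y_v$ is zero. By hypothesis, $Y$ is a finite union of subspaces of codimension at least two. So $\varphi_W(Y)$ is semialgebraic, has dimension at most $\ell-2$, and is closed in the Euclidean topology. By (F4), its complement $\Gamma^\circ$ in $\Gamma$ is a connected open set.

The group $\{\pm1\}^W$ acts on $L$ by changing the signs of the $y_v$. The action preserves $\varphi_W$ and is free outside $Y$. We therefore have a proper smooth map of $\ell$-dimensional manifolds,

$$\big(L\cap\varphi_W^{-1}(\Gamma^\circ)\big)\big/\{\pm1\}^W\longrightarrow\Gamma^\circ.$$

By the first paragraph, $K_W$ lies in $\Gamma^\circ$ and is a regular value. The point $-K_W\in\Gamma$ is not positive semidefinite. So it also lies in $\Gamma^\circ$, and it has no preimage.

By (F4), $K_W$ has an even number of preimages. One is the class of $(q_v)_{v\in W}$, so there is another. ∴

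**Proof of Theorem 2:**

(i) Suppose that the core is empty and that $\varphi_G(y)=\varphi_G(q)$, where $y$ may be complex. By Lemma 4, $y_v=\pm q_v$ for every $v$ deleted in the first round. Subtracting these terms gives $\varphi_W(y)=K_W$ for the remaining set $W$. By induction, $y_v=\pm q_v$ for all $v$. Two SEMs related in this way are equal.

For rationality, let $\sigma$ be an automorphism of $\mathbb C$ that fixes the entries of $\Sigma$. Then $\sigma(q)$ is a solution, so $\sigma(q_v)=\pm q_v$. Thus $\sigma$ fixes $B_{vu}=-q_v(u)/q_v(v)$ and $d_v=q_v(v)^{-2}$. These numbers therefore lie in $\mathbb Q(\Sigma)$. Since $q$ is generic, the resulting formulas are identities of rational functions.

(ii) Let $q$ be a generic SEM, and let $W\neq\emptyset$ be the core.

*Case 1: $J_G(q)$ is not injective.* The rank of $J_G$ is constant near $q$. So the nearby real solutions of $\varphi_G(y)=\varphi_G(q)$ form a manifold of positive dimension. Those close enough to $q$ are SEMs.

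*Case 2: $J_G(q)$ is injective.* Then so is $J_W(q)$, and Lemma 6 applies. Extend the resulting $y$ by setting $y_v=q_v$ outside $W$. The transcendence degree argument of Lemma 6, applied to $V$, shows that the extended vector is generic. Hence the $y_v$ are linearly independent and every $y_v(v)$ is nonzero. After changing signs, $y$ is an SEM different from $q$.

(iii) Consider the sets $W$ that occur when the algorithm is run at a generic point. At most $n$ of them are nonempty. For each, let $a\le n^2$ be the generic rank of $J_W$.

At a real point where this rank is attained, the columns of $P_a(J_W^T)$ span the residuals. Stack their principal submatrices on $F_v$ to obtain a matrix $M_v$. Its kernel is $L_v(W)$, it has at most $n$ columns, and its entries have degree at most $2n^2$. So $M_v$ attains its generic rank outside the zero set of a minor of degree at most $2n^3$. If all these ranks are attained, the random run agrees with the generic run.

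To find the isolated equations, take $W=V$, and let $Q$ have columns $q_u$. The space $L_w(V)$ lies in the span of $\{q_u:u\ne v\}$ exactly when the generic rank of $M_w$ is unchanged by appending row $v$ of the adjugate of $Q$, restricted to $F_w$. This requires at most $n^2$ further minors, each of degree at most $2n^3$.

The degrees sum to at most $n(n^2+2n^4)+2n^5\le5n^5$. By (F3), the probability of error is at most $5n^5/N\le\delta$. ∴

### §5.3 Proof of Theorem 3

(i) Let $K=\varphi_G(q)=\varphi_H(y)$. The variety $\mathcal X_H$ is defined over $\mathbb Q$ and contains $K$, so it contains $\mathcal X_G$. Both are irreducible, and $\dim\mathcal X_H\le\dim\mathcal X_G$. Hence they are the same variety $\mathcal X$.

(ii) The point $K$ is good for both maps. So $J_G(q)$ and $J_H(y)$ both have image $T=T_K\mathcal X$.

For $t$ near $(1,\dots,1)$, put $K^t=\sum_kt_k^2y_ky_k^T$. This point is also good for both maps. Rescaling the $y_k$ does not change the image of $J_H$, so the tangent space at $K^t$ is $T$. By (F1), $K^t=\varphi_G(q^t)$ for some $q^t$ with $\operatorname{im}J_G(q^t)=T$. By (3), $q^t_w\in L_w(V)$ for every $w$.

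Suppose that the equation of $v$ is isolated, and let $U$ be the span of the other $q_u$. Then every $K^t$ lies in

$$\mathbb C\,q_vq_v^T\ \oplus\ \operatorname{span}\{uu^T:u\in U\}.$$

Varying $t_k$ shows that each $y_ky_k^T$ lies in this space as well. Write $y_k=\lambda q_v+u$ with $u\in U$. The cross term in $y_ky_k^T$ must vanish, so $\lambda=0$ or $u=0$. The $y_k$ form a basis, so exactly one of them is a multiple of $q_v$. Comparing the two expressions for $K$ gives $\lambda^2=1$ for that one.

For the last assertion, suppose that every equation of $G$ is isolated and that $\mathcal X_H=\mathcal X_G$. Choose generic $q$ and $y$ for the two graphs. The points $\varphi_G(q)$ and $\varphi_H(y)$ satisfy the same polynomials over $\mathbb Q$, so an automorphism of $\mathbb C$ takes the first to the second. After applying it to $q$, we may assume that the two points are equal.

The proof of (ii) did not require the parameters to be real. So the $y_k$ are the $q_v$, up to sign and order. The supports of generic equation vectors are the families, and hence the two lists of families agree. Conversely, graphs with the same list of families give maps with the same image. ∴

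### §5.4 Proofs of Theorems 4 and 5

**Lemma 7**

Let $Z$ be a finite set, $E$ a set of two-element subsets of $Z$, and $C_1,\dots,C_r$ subsets of $Z$. Let $\mathcal Y\subseteq\mathbb C^E$ be the closure of the set of $E$-entries of the matrices $\sum_iy_iy_i^T$, with $y_i\in\mathbb C^{C_i}$. One can construct in polynomial time a directed graph $H$, whose vertices include $Z$, such that

$$\mathcal X_H=\{K\text{ symmetric}:(K_{uw})_{\{u,w\}\in E}\in\mathcal Y\}.$$

**Proof:** Let $Z=\{1,\dots,k\}$. Form a list $D_1,\dots,D_n$ consisting of the singletons $\{1\},\dots,\{k\}$, then the two-element subsets not in $E$, and then the $C_i$. Put $Z'=\{k+1,\dots,n\}$. Give vertex $j$ the family $D_j\cup Z'$. This set contains $j$, so it defines a directed graph $H$.

Write a parameter vector for $H$ as the columns of a square matrix $\binom PR$, with the rows divided into $Z$ and $Z'$. Column $j$ of $P$ is supported on $D_j$, and $R$ is unrestricted.

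The $E$-entries of $PP^T$ come only from the columns for the $C_i$. This proves the inclusion $\subseteq$.

Conversely, the columns for the pairs can give the other off-diagonal entries of $PP^T$ any values. Over $\mathbb C$, the singleton columns can then give the diagonal any values. The matrices $P$ with $PP^T$ invertible are dense. So it suffices to show that, for such a $P$, every symmetric $K$ with $K_{ZZ}=PP^T$ lies in the image of $\varphi_H$.

The standard bilinear form is nondegenerate on $\ker P$. Choose an $(n-k)\times n$ matrix $O$ with $PO^T=0$ and $OO^T=I$. Every complex symmetric matrix has the form $MM^T$ with $M$ square, so choose $M$ with

$$MM^T=K_{Z'Z'}-K_{Z'Z}K_{ZZ}^{-1}K_{ZZ'}.$$

Then $R=K_{Z'Z}K_{ZZ}^{-1}P+MO$ satisfies $RP^T=K_{Z'Z}$ and $RR^T=K_{Z'Z'}$. ∴

**Proof of Theorem 4:** We reduce from satisfiability of formulas whose clauses have at most three literals, on distinct variables.

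We may assume that two clauses share at most one variable. To arrange this, replace the occurrences of each variable by distinct copies. Then force the copies to agree by a cycle of implications of length at least three, adding further copies if needed.

Say that two clauses *clash* if they contain opposite literals. Let $Z$ have two elements $a_c$ and $b_c$ for each clause $c$. Let $E$ contain every pair $\{a_c,b_c\}$, together with the *clash pairs* $\{a_c,a_{c'}\}$ and $\{b_c,b_{c'}\}$ for clashing $c$ and $c'$. For each variable $x$, put

$$C_x=\{a_c,b_c:x\text{ occurs in }c\}.$$

Construct $H$ by Lemma 7. Let $G$ have the same vertices and only the edges $a_c\to b_c$.

The variety $\mathcal X_G$ is the space of symmetric matrices whose off-diagonal entries vanish outside the pairs $\{a_c,b_c\}$. So $\mathcal X_G\subseteq\mathcal X_H$ if and only if $\mathcal Y$ contains every vector that is zero on the clash pairs.

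Suppose that the formula is satisfiable. For each clause $c$, choose a variable $x(c)$ whose literal in $c$ is true. Given any numbers $\lambda_c$, set $y_{x(c)}(a_c)=\lambda_c$ and $y_{x(c)}(b_c)=1$, and set all other coordinates to zero. The entry at $\{a_c,b_c\}$ is then $\lambda_c$. Two clashing clauses cannot both choose their shared variable, so the entries at the clash pairs vanish. Thus the inclusion holds.

Conversely, suppose that the inclusion holds. Then there is a matrix $S=\sum_xy_xy_x^T$ with $|S_{a_cb_c}|>3/4$ for every $c$, and with all entries at clash pairs of modulus less than $1/4$. Put $t_{xc}=y_x(a_c)y_x(b_c)$. Each clause has a variable $x(c)$ with $|t_{x(c)c}|>1/4$.

If $c$ and $c'$ contain $x$ with opposite signs, then $x$ is their only shared variable. Hence

$$|t_{xc}t_{xc'}|=|S_{a_ca_{c'}}S_{b_cb_{c'}}|<1/16.$$

So they do not both choose $x$. The chosen literals are therefore consistent, and they satisfy the formula. ∴

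**Proof of Theorem 5:** We may assume that $r$ is at most the number of rows. Let $Z$ be the disjoint union of the row and column indices, and regard $E$ as a set of pairs from $Z$. Apply Lemma 7 with $C_1=\dots=C_r=Z$.

The row-by-column block of $\sum_{i\le r}y_iy_i^T$ ranges over all matrices of rank at most $r$. So $\mathcal Y=\mathbb C^E$ exactly when $E$ is $r$-free. By Lemma 7, this holds exactly when $\mathcal X_H$ contains every symmetric matrix. ∴
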